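# ODD CUT-SETS NEAR A GIVEN MATCHING AND THE SIZE OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

Padberg and Rao showed how to identify a violated matching constraint among those that are tight at a given $b$-matching. We ask how many inequalities a linear program, auxiliary variables allowed, needs in order to admit all $b$-matchings and to imply every matching constraint whose slack at the given one is at most $k$. For each fixed $k\ge1$ and problems on $n$ nodes without upper bounds, the worst-case answer is $n^{2k+1+o(1)}$. A recursive condensation of the graph gives $O(n^{2k+1})$ inequalities for $k\ge2$ and $O(n^3\log n)$ for $k=1$. The lower bound holds at a perfect matching of the complete graph, even if the constraints may be violated by a fixed amount less than $1/(4k+2)$.

*Key words.* Odd cut-sets, $b$-matching, primal cutting-planes, extended formulations.

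**0. Introduction.** Let $G=(V,E)$ be a simple graph with $n$ nodes and incidence matrix $A$, and let $b$ be a vector of positive integers. A $b$-matching is an integer solution of

$$Ax\le b,\qquad x\ge0. \tag{0.1}$$

Write $x(W)$ for the sum of $x$ over the edges with both ends in $W\subseteq V$. By Edmonds' theorem [5], the convex hull of $b$-matchings is obtained by adding the *matching constraints*

$$r_W(x):=\tfrac12(b(W)-1)-x(W)\ge0\qquad(b(W)\text{ odd}). \tag{0.2}$$

We call $r_W(x)$ the *slack*. Padberg and Rao [14] found violated constraints (0.2) by an odd minimum cut-set calculation, so that linear programming codes could be used for matching. Their problem (P2) restricts the search to constraints of slack zero at a known $b$-matching $x^1$; see also [7].

We determine how far this identification can be built into the linear program itself. A *$k$-relaxation at $x^1$* is a system of linear equations and inequalities, in $x$ and any number of auxiliary variables, with two properties. Every $b$-matching extends to a solution, and every solution satisfies (0.1) and all constraints (0.2) with $r_W(x^1)\le k$. Its *size* is the number of inequalities. Our problem is the following:

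(R) *For fixed $k$, what is the least size of a $k$-relaxation in the worst case?*

For ordinary matchings, a $k$-relaxation gives the correct optimal value for every integer objective under which $x^1$ is within $k$ of the optimum (§4).

For $k=0$, Ventura and Eisenbrand [17] obtained size $O(n^3)$ at a perfect matching; see also Walter and Weltge [18]. The direct extension of that approach uses one network flow for each way in which a cut-set can meet $x^1$, and has size $O(n^{2k+3})$. Rothvoss [15] proved that all matching constraints together require exponential size; see also [2]. The closest lower bound for fixed $k$ that we know is Sinha's [16]: approximating the matching polytope within a factor $1+\varepsilon$ takes $\binom{n}{\alpha/\varepsilon}$ inequalities, for an absolute constant $0<\alpha<1$. Odd sets of at most $2k+1$ nodes have slack at most $k$, so this gives $n^{\Omega(k)}$ in (R). It does not determine the exponent. An almost exact polynomial bound has recently been obtained for the spanning tree polytope [20].

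We show that the exponent in (R) is $2k+1$ for every fixed $k\ge1$. In §1 we remove the factor $n^2$ spent on the flows, up to a logarithm when $k=1$, for every $b$-matching problem without upper bounds. In §§2 and 3 we show that no further power of $n$ can be saved for ordinary matchings in the complete graph. §2 treats a counting problem of bounded size, and §3 plants it at random inside an arbitrary relaxation. This follows the general plan of Chan, Lee, Raghavendra and Steurer [3], see also [9], [12]; the difficulty here is to lose nothing in the exponent. In §4 we discuss consequences and the problem with upper bounds.

Throughout, $k$ is fixed, $j=2k+1$ and $[N]=\{1,\dots,N\}$. The cut-set of $W$ is denoted by $\delta(W)$.

**1. Odd cut-sets of small capacity.** Consider a graph on $n$ nodes, an even number of which are labelled odd. A node set is *odd* if it contains an odd number of them. Call a nonnegative integer vector $y$ of edge-weights *admissible* if $y(\delta(v))$ is odd exactly at the odd nodes $v$. Then $y(\delta(W))$ is odd for every odd set $W$.

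LEMMA 1.1. *Let $y^1$ be admissible. There is a linear system such that every admissible vector extends to a solution, and every solution satisfies $y(\delta(W))\ge1$ for all odd $W$ with $y^1(\delta(W))\le j$. Its size is $O(n^3)$ for $j=1$, $O(n^3\log n)$ for $j=3$, and $O(n^j)$ for $j\ge5$.*

PROOF. Let $E^1$ be the support of $y^1$. Let $E^2$ consist of the edges of $E^1$ that lie in a cut-set with at most $j$ edges of $E^1$. Delete nonempty cut-sets of at most $j$ edges from $(V,E^1)$ as long as possible. Each deletion increases the number of components, and no edge of $E^2$ survives. Hence $|E^2|\le jn$.

Give the edges of $E^2$ distinct numbers in $[p]$, where $p=O(n)$ is a power of two. A *box of level $h$* is a $j$-tuple of dyadic intervals of $[p]$, each of length $2^h$. For a box $Q$, let $X_Q$ be the set of edges whose number lies in one of its intervals, and let $V_Q$ be the set of their ends. Introduce variables $y^Q\ge0$ on the pairs of $V_Q$.

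The *parent* of a box is obtained by replacing each interval with the dyadic interval of twice the length that contains it. The single box of the highest level has the given graph as its parent $P$, with $X_P=E^1$, $V_P=V$ and $y^P=y$. We impose two kinds of constraints.

(a) For each box $Q$ with parent $P$, take the network on $V_P$ with capacities $y^P$, and add the edges $X_P-X_Q$ with unlimited capacity. The demands $y^Q$ must be simultaneously routable in this network.

(b) For each box $Q$ of level zero, $y^Q(\delta(U))\ge1$ for every $U\subseteq V_Q$ such that $y^1(\delta(U)\cap X_Q)$ is odd.

With one flow for each source, (a) takes $O(8^h)$ inequalities at level $h$, and $O(n^3)$ at the top. There are $(p/2^h)^j$ boxes of level $h$. The total is

$$O\Big(n^3+p^j\sum_{h=0}^{\log_2p}2^{(3-j)h}\Big),$$

which gives the stated sizes.

Let $W$ be odd with $y^1(\delta(W))\le j$. Then $\delta(W)\cap E^1=X_Q$ for some box $Q$ of level zero. No unlimited edge used for $Q$ or its ancestors crosses $W$. So (a) and (b) give

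$$y(\delta(W))\ge y^Q(\delta(W\cap V_Q))\ge1.$$

Finally, let $y$ be admissible. Let $O_Q$ be the set of nodes that meet an odd total $y^1$-weight in $X_Q$. From the top down we choose integer vectors $y^Q$ whose nodes of odd degree are $O_Q$. The vector $y$ has this property for $X=E^1$.

Given $y^P$, form a multigraph from $y^P_e$ copies of each pair $e$ and $y^1_e$ copies of each $e\in X_P-X_Q$. Its nodes of odd degree are $O_Q$, so it contains edge-disjoint paths that pair these nodes. Take for $y^Q$ the incidence vector of the pairing. The paths prove (a), and (b) holds by parity. ∎

The condensed graphs are in the spirit of [8], their sharing among subproblems is in that of [10], and the pairing by paths comes from [6].

To apply the lemma, join an extra node to every $i\in V$ by an edge of weight $b_i-(Ax)_i$, as in [14, §2]. Let $y$ consist of $x$ and these weights. Label $i$ by the parity of $b_i$, and the extra node by the parity of $b(V)$. Every $b$-matching gives an admissible vector, and

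$$y(\delta(W))=2r_W(x)+1\qquad(W\subseteq V).$$

Adding (0.1) to the system, we obtain:

THEOREM 1.1. *For fixed $k$, every $b$-matching problem on $n$ nodes without upper bounds has a $k$-relaxation at each of its $b$-matchings, of size $O(n^3\log n)$ if $k=1$ and $O(n^{2k+1})$ if $k\ge2$.*

**2. Counting intervals by local tests.** Suppose that two perfect matchings $x$ and $x^1$ differ on one alternating cycle, which meets $W$ in $q$ paths. Suppose also that $\delta(W)$ contains exactly $j$ edges of $x^1$, all on the cycle. Then $r_W(x)=q-k-1$. We show that this count cannot be assembled from nonnegative terms that inspect few places and do not locate all $j$ edges.

Fix $0\le\varepsilon<1/(2j)$ and consider *blocks* $1,\dots,L$. A *configuration* $\Gamma=(B,\varphi)$ consists of a set $B=\{\beta_1<\dots<\beta_{2q}\}$ of blocks with $\beta_i\equiv i\pmod2$, and an injection $\varphi:[j]\to B$. Put

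$$F(\Gamma)=q-k-1+\varepsilon.$$

The *state* of a block is "boundary" if it is in $B$. Otherwise it is "inside" or "outside," according as an odd or even number of members of $B$ precede it.

A *test* $T=(Z,\sigma,\alpha,I)$ consists of a set $Z$ of blocks, an assignment $\sigma$ of states to $Z$, a map $\alpha:[j]\to Z\cup\{*\}$, and a *proper* subset $I$ of $[j]$ on which $\alpha\ne*$. Its *width* is $|Z|$. A configuration *passes* $T$ if

- its states on $Z$ are $\sigma$;
- $\varphi(i)=\alpha(i)$ whenever $\alpha(i)\ne*$;
- $\varphi(i)\notin Z$ whenever $\alpha(i)=*$.

Let $\alpha^I$ equal $\alpha$ on $I$ and $*$ elsewhere, and put $T^*=(Z,\sigma,\alpha^I,I)$.

LEMMA 2.1. *For all positive integers $s$ and $a$ there is an $L$ for which no weights $\lambda_T\ge0$ on the tests of width at most $s$ satisfy, for all configurations $\Gamma$,*

$$\Big|\sum_{T:\ \Gamma\text{ passes }T}\lambda_T-F(\Gamma)\Big|\le\frac1L,\qquad \sum_{T:\ \Gamma\text{ passes }T^*}\lambda_T\le a|B|. \tag{2.1}$$

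PROOF. Assume that such weights exist for every $L$.

A *word* is a finite sequence of letters $+$ and $-$, some of which carry distinct labels from $[j]$. It is *complete* if its signs are $+-+-\cdots+-$ and all labels occur. Subwords need not be consecutive, and sums over subwords count multiplicities.

Call the blocks $2i-1,2i$ the $i$th *couple*. We place a word on an increasing sequence of couples by putting each $+$ on the odd block and each $-$ on the even block. A complete word $v$ then becomes a configuration, with $F(v)=|v|/2-k-1+\varepsilon$.

*Step 1. Almost all weight is near the boundaries.* Fix $M$. For each complete word $v$ with $|v|\le M$ and each $e\in\{0,\dots,|v|\}$, color the sets of $|v|+2$ couples as follows. Let $i<i'$ be the members in positions $e+1$ and $e+2$, and place $v$ on the other members. The set is red if the passed tests whose $Z$ meets the couples $i,\dots,i'-1$ have total weight above $M^{-2}$.

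For large $L$, Ramsey's theorem gives as large a set of couples as we wish that is homogeneous for all these colorings. It is red in none of them. Otherwise we could place $v$ so as to leave $Q+1$ members in the relevant gap, giving $Q$ disjoint ranges of weight above $M^{-2}$ each. A test meets at most $s$ ranges, so $QM^{-2}\le s(M+1)$, which fails for large $Q$.

Take members $i_0<\dots<i_{2M}$ of the homogeneous set. The $h$th *station* consists of the couples $i_{2h-2},\dots,i_{2h}-1$, and a letter is placed in it by using the couple $i_{2h-1}$. When a complete word is placed on stations, the passed tests that meet an unused station have total weight at most $1/M$.

*Step 2. Passing to a limit.* Suppose a test meets exactly the stations in a set $H$, all of them used. Whether it is passed depends only on the subword $w$ placed on $H$. Indeed, $w$ determines the states in these stations, blocks belonging to no station are outside, and labels absent from $w$ are placed outside $Z$.

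Let $c(H,w)$ be the total weight of the tests that meet exactly the stations in $H$ and agree with $w$ in this sense. Define $c^*(H,w)$ likewise, using $T^*$. Both vanish for $|H|>s$. Let $w^I$ be $w$ with the labels outside $I$ erased. If $T$ agrees with $w$, then $T^*$ agrees with $w^I$.

Apply Ramsey's theorem again, to rounded values of $c/(1+c)$ and $c^*/(1+c^*)$. As $M\to\infty$ we obtain arbitrarily large sets of stations on which these values depend on $H$ by arbitrarily little. A subsequence gives limits $c(w),c^*(w)\in[0,\infty]$ with

$$\sum_{w\subseteq v}c(w)=F(v),\qquad \sum_{w\subseteq v}c^*(w)\le a|v|\qquad(v\text{ complete}), \tag{2.2}$$

$$c(w)\le\sum_{I\subsetneq[j]}c^*(w^I). \tag{2.3}$$

Every word is a subword of a complete word, so the limits are finite.

*Step 3. Most coefficients vanish.* Let $w$ have two unlabelled letters. Repeat each of the two $Q$ times and extend the result to a complete word of length $O(Q)$. It contains $w$ at least $Q^2$ times, so (2.2) forces $c(w)=c^*(w)=0$. This comparison of quadratic with linear growth follows an idea of Rothvoss [15]. By (2.3), $c(w)=0$ also if $w$ has all $j$ labels and an unlabelled letter.

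*Step 4. The remaining coefficients.* For a word $w$ all of whose letters are labelled, put $g(w)=c(w{+})+c(w{-})$, the appended letters being unlabelled.

Let $v$ consist of $j$ labelled letters with arbitrary signs. Extend it to a complete word, and compare (2.2) before and after appending $+-$. By Step 3,

$$\sum_{w\subsetneq v}g(w)=1. \tag{2.4}$$

Next let $v$ consist of $j-1$ labelled letters with signs $(+-)^k$. Append $+-$ and give the missing label to either new letter. Both resulting words are complete and have $F=\varepsilon$. Hence

$$\sum_{w\subseteq v}g(w)\le2\varepsilon. \tag{2.5}$$

For a sign sequence of length $j-1$, let $\Psi$ be the mean of $\sum_{w\subseteq v}g(w)/(j-|w|)$ over all its full labellings $v$. Extend $\Psi$ linearly. Let $\partial$ be the linear map that sends a sign sequence to the sum of its one-letter deletions. Then (2.4) says that $\Psi(\partial v)=1$ for every sequence $v$ of length $j$.

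The map $\partial$ is onto the span of the sequences of length $j-1$. It obeys the product rule for concatenation, so a telescoping sum gives

$$\partial\sum_{h\ge0}\frac{(-1)^h}{(h+1)!}\,(+)^{h+1}\,\partial^hw=w.$$

Thus the equations $\Psi(\partial v)=1$ have only one solution, and it takes the value $1/j$ on every sequence of length $j-1$. But (2.5) gives $\Psi((+-)^k)\le2\varepsilon<1/j$, a contradiction. ∎

EXAMPLE. For $k=1$, the sequences $+++$ and $++-$ give $3\Psi(++)=1$ and $\Psi(++)+2\Psi(+-)=1$. Hence $\Psi(+-)=1/3$, whereas the configurations with two intervals require $\Psi(+-)\le2\varepsilon$.

**3. The lower bound for matching problems.** We need two probabilistic lemmata. The first says that a bounded function, averaged over all coordinates outside a sparse random set, depends essentially on a bounded number of coordinates. It is a relative-error version of the random restriction argument of [3].

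For $f:\{0,1\}^N\to[0,1]$, let $f^U(\xi)$ be the mean of $f$ over the vectors that agree with $\xi$ on $U$. We write $\tilde O(\cdot)$ for bounds up to a fixed power of $\log N$.

LEMMA 3.1. *Fix $0<\rho<1$ and positive integers $t,C$, and let $N$ be large. Let $Y$ contain each element of $[N]$ independently with probability $N^{-\rho}$, and let $\xi$ be uniform and independent of $Y$. For every $f$ there is a choice of $U=U(Y)\subseteq Y$ such that $\Pr(|U|>t)\le N^{1-\rho t}$ and*

$$\Pr\Big(|U|\le t\ \text{ and }\ |f^Y(\xi)-f^U(\xi)|>\frac{f^U(\xi)}{\ln N}+N^{-C}\Big)\le N^{-C}.$$

PROOF. Put $\nu=\min\{\rho,1/(2t+2)\}$ and choose an integer $D$ with $\rho D\ge3C+4$. We use the hypercontractive inequality $\|h\|_p\le(p-1)^{D/2}\|h\|_2$, valid for $p\ge2$ and functions $h$ of degree at most $D$ on the uniform cube [13, Theorem 9.21].

Let $|U|\le t$ and $\pi\in\{0,1\}^U$, with $f^U(\pi)\ge N^{-2C-2}$. The function $g=f(\pi,\cdot)/f^U(\pi)$ has mean one and is at most $N^{2C+2}$. If $h$ is its part of degree at most $D$, then

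$$\|h\|_2^2=\mathbb E\,gh\le\|g\|_\infty^{1/p}\|h\|_p.$$

With $p=\ln N$ this gives $\sum_{|H|\le D}\hat g(H)^2=\tilde O(1)$. Call $H$ *large* for $(U,\pi)$ if $1\le|H|\le D$ and $\hat g(H)^2>N^{-\nu}$. There are $\tilde O(N^\nu)$ large sets.

Declare $\emptyset$ *reachable*, and declare $U\cup H$ reachable whenever $U$ is reachable, $|U|\le t$, and $H$ is large for some $(U,\pi)$. There are $\tilde O(N^{\nu(t+1)})\le N$ reachable sets. Let $U(Y)$ be a maximal reachable subset of $Y$. The first assertion is then a union bound.

For the second, fix a reachable $U$ with $|U|\le t$ and a pattern $\pi$. There are at most $2^tN$ such pairs, so it suffices to bound the failure probability of each by $\tilde O(N^{-C-2})$. If $f^U(\pi)<N^{-2C-2}$, Markov's inequality does this.

Otherwise, let $\chi_H$ denote the Fourier characters and consider the terms $\hat g(H)\chi_H(\xi)$ with $\emptyset\ne H\subseteq Y-U$. Let $\Delta_1$ be their sum over the sets of size at most $D$ that are not large, and $\Delta_2$ their sum over the sets of size above $D$. When $U(Y)=U$ and $\xi$ agrees with $\pi$, maximality gives $f^Y(\xi)/f^U(\xi)-1=\Delta_1+\Delta_2$.

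We have $\mathbb E\Delta_2^2\le N^{-\rho D}\,\mathbb Eg^2\le N^{-C-2}$. Let $\Sigma$ be the sum of $\hat g(H)^2$ over the sets occurring in $\Delta_1$, and expand $\mathbb E\Sigma^q$ one set at a time. Each set either lies in the union of its predecessors, which allows $2^{Dq}$ choices, or has a new element, which costs a factor $N^{-\rho}$. Hence

$$\mathbb E\Delta_1^{2q}\le(2q-1)^{Dq}\,\mathbb E\Sigma^q\le(2q-1)^{Dq}\big(2^{Dq}N^{-\nu}+\tilde O(N^{-\rho})\big)^q.$$

Choose an integer $q\ge(C+2)/\nu$ and apply Markov's inequality to $\Delta_1^{2q}$ and $\Delta_2^2$. ∎

The second lemma is an elementary form of the polynomial concentration of Kim and Vu [11].

LEMMA 3.2. *Let $(\tau_z)$ be independent random variables. Let $X=\sum_eX_e$, where $X_e\ge0$ depends only on the variables in a set $V_e$ with $1\le|V_e|\le j$. Suppose that $\zeta\le1$ and that*

$$\sum_{e:\ V_e\supseteq U}\mathbb E(X_e\mid\tau_U)\le\zeta\,\mathbb EX$$

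*for every nonempty $U$ and every value of $\tau_U$. Then $\mathbb E(X-\mathbb EX)^{2q}=O_{j,q}(\zeta^q)\,(\mathbb EX)^{2q}$.*

PROOF. Expand the moment over sequences $e_1,\dots,e_{2q}$. A term vanishes unless every $V_{e_i}$ meets another set of the sequence. The remaining sequences can be reordered so that at most $q$ sets are disjoint from all their predecessors.

Bound each factor by $X_e+\mathbb EX_e$. Sum out the indices from last to first, conditioning on the variables of the predecessors. A set disjoint from its predecessors contributes at most $2\,\mathbb EX$. Any other set meets their union in one of at most $2^{2qj}$ nonempty sets $U$, and so contributes at most $2^{2qj+1}\zeta\,\mathbb EX$. ∎

We can now prove the main result.

THEOREM 3.1. *Fix $k\ge0$, $\gamma>0$ and $0\le\varepsilon<1/(4k+2)$. Let $n$ be even and sufficiently large, let $b$ be the all-ones vector, and let $x^1$ be a perfect matching of $K_n$. Consider a linear system such that every perfect matching extends to a solution, and every solution satisfies $r_W(x)\ge-\varepsilon$ for all odd $W$ with $r_W(x^1)=k$. Then the system has at least $n^{2k+1-\gamma}$ inequalities.*

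PROOF. Put $N=\lfloor(n-2)/4\rfloor$ and let the system have $K-1$ inequalities. Since $\gamma$ is arbitrary, it suffices to refute $K\le N^{j-\gamma}$ for fixed $0<\gamma<1$ and large $N$. Put

$$\rho=\frac{\gamma}{4j},\qquad t=\Big\lceil\frac{2j+1}{\rho}\Big\rceil,\qquad\Lambda=N^\rho.$$

Take $L$ from Lemma 2.1 with $s=t+j$ and $a=(t+1)^j$, and let $d=N^{1-\rho}/L$. We shall construct weights satisfying (2.1). Implied constants may depend on $j,\gamma,L$.

*Step 1. A matrix of slacks.* Choose distinct edges $e_0$ and $e_{z,0},e_{z,1}$ ($z\in[N]$) of $x^1$, and give each a head and a tail. We call $z$ a *site*.

A row is a pair $(\xi,u)$, where $\xi\in\{0,1\}^N$ and $u=(u_1,\dots,u_j)$ consists of distinct sites. Its node set $W$ contains the head of $e_{z,\xi_z}$ for every $z$, and also the tail unless $z$ occurs in $u$. Then $W$ is odd and $r_W(x^1)=k$.

A column is a triple $\omega=(Y,\eta,\tau)$, with $Y\subseteq[N]$, $\eta\in\{0,1\}^N$, and distinct positions $\tau_z\in[0,L)$. Block $\beta$ now means the interval $[\beta-1,\beta)$. Traverse $e_0$, then the edges $e_{z,\eta_z}$ for $z\in Y$ in order of position, and return to the start. Edges in odd blocks are traversed from tail to head, and those in even blocks from head to tail. Joining consecutive edges gives an alternating cycle, and exchanging along it gives a perfect matching $x^\omega$. (If $Y$ is empty, put $x^\omega=x^1$.)

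The entry of the matrix is $\Phi=r_W(x^\omega)+\varepsilon\le N$. By Farkas' lemma, $r_W+\varepsilon$ is, on the solution set, a nonnegative combination of the constant one and the slacks of the system. As in Yannakakis [19], this gives

$$\Phi(\xi,u;\omega)=\sum_{R=1}^Kf_R(\xi,u)\,g_R(\omega),\qquad0\le f_R\le1,\quad0\le g_R\le N. \tag{3.1}$$

Here each nonzero $f_R$ has been scaled to have maximum one.

Choose $\omega$ at random, with $Y$ as in Lemma 3.1 and with all $\eta_z,\tau_z$ uniform and independent. "With high probability" means with probability $1-o(1)$.

*Step 2. Realizing configurations.* A *placement* of $\Gamma=(B,\varphi)$ consists of a point $p_\beta$ in each block $\beta\in B$ and a tuple $u\in Y^j$ with $\tau_{u_i}=p_{\varphi(i)}$. A site of $Y$ is *inside* if its position lies in one of the intervals $[p_{\beta_{2h-1}},p_{\beta_{2h}}]$. For $z\in Y$, set $\xi_z=\eta_z$ exactly when $z$ is inside. The entry $\Phi$ does not depend on the other coordinates of $\xi$, so it is a function of the placement.

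Let $\int_\Gamma$ denote summation over $u$, with the factor $d^{-j}$, together with integration over the other points $p_\beta$.

Along the cycle, membership in $W$ changes at most $|B|$ times, so $\Phi\le L$. Suppose that each $p_\beta$ precedes the last site of $Y$ in its block. Then there are exactly $|B|$ changes, $j$ of them on edges of $x^1$, and $\Phi=F(\Gamma)$. With high probability every block has $(1+o(1))d$ sites of $Y$, the last of them within $o(1)$ of its right end. Therefore

$$\int_\Gamma\Phi=F(\Gamma)+o(1)\qquad\text{for all }\Gamma. \tag{3.2}$$

*Step 3. Reduction to boundedly many sites.* Apply Lemma 3.1 with $C=2j+L+2$ to each $f_R(\cdot,u)$, obtaining sets $U_{R,u}\subseteq Y$. Given $Y$ and $\tau$, the placements produce at most $(N+2)^L$ sets of inside sites. For each of these the vector $\xi|_Y$ is uniform, because $\eta$ is.

By a union bound, with high probability all $|U_{R,u}|\le t$ and the approximation of the lemma holds for every $R$ and every placement. Averaging (3.1) over the coordinates outside $Y$ then gives, uniformly over placements,

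$$\Phi=\sum_Rg_R\,f_R^{U_{R,u}}(\xi,u)+o(1). \tag{3.3}$$

For each $R$ and $u\in Y^j$ with $|U_{R,u}|\le t$, split $f_R^{U_{R,u}}$ into at most $2^t$ *atoms*. An atom prescribes "inside" or "outside" for each site of $U_{R,u}$ that does not occur in $u$. These sites are its *probes*; the sites of $u$ are always inside. The atom has a constant value $w$ on the placements that have tuple $u$ and meet the prescription, and is zero on all others. Discard the atoms with $w<N^{-C}$, which changes (3.3) by $o(1)$. The atoms depend only on $Y$ and $\eta$.

Fix an atom, and let $Z_0$ be the set of blocks containing its probes. Let $J_\beta$ be the set of points $p_\beta$ that meet the prescription within block $\beta$ when $\beta\in B$. The parity of $\beta$ determines whether an interval begins or ends there. So $J_\beta$ is a possibly empty interval that does not depend on $\Gamma$, and it is the whole block if $\beta\notin Z_0$.

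Let $\psi(\Gamma)\in\{0,1\}$ indicate that the prescription is met in all blocks not in $B$. It depends only on the states on $Z_0$. With $\mathbf 1[\cdot]$ denoting an indicator, the integral of the atom is

$$w\,d^{-j}\,\psi(\Gamma)\prod_{\beta\in B-\varphi([j])}|J_\beta|\ \prod_{i=1}^j\mathbf 1[\tau_{u_i}\in J_{\varphi(i)}]. \tag{3.4}$$

*Step 4. Grouping the atoms.* Before looking at $\tau$, choose $O(\log N)$ partitions $Y=Y'\cup Y''$. Assign each atom to a partition for which its probes lie in $Y'$ and its tuple lies in $Y''$. This is possible because there are polynomially many atoms, and a random partition suits a given one with probability at least $2^{-t-j}$.

For the atoms of one partition, condition on the positions of $Y'$. With high probability these are at distance at least $N^{-3}$ from one another and from the integers. Together with the integers, they cut $[0,L)$ into *cells*. Up to endpoints, each $J_\beta$ is a union of cells.

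Divide the atoms into *classes* with the following properties. Within a class, the partition, $R$, $Z_0$ and $\psi$ are fixed. Each of the numbers $w$ and $|J_\beta|$ either is always zero or varies by a factor of at most two. No tuple $u$ occurs twice. Altogether $\tilde O(K)$ classes suffice.

Fix a class. The *type* of $\Gamma$ is the map $\alpha$ with $\alpha(i)=\varphi(i)$ if $\varphi(i)\in Z_0$, and $\alpha(i)=*$ otherwise. There are at most $(t+1)^j$ types, and we treat each separately.

A *piece* for type $\alpha$ is an atom together with a tuple $(c_1,\dots,c_j)$. If $\alpha(i)\ne*$, then $c_i$ is a cell in $J_{\alpha(i)}$. Otherwise $c_i=*$, and we put $|*|=1$.

A *core* $\kappa$ specifies $(u_i,c_i)$ for all $i$ in some $I\subseteq[j]$. Its *mass* is

$$\mu(\kappa)=\sum_{\text{pieces extending }\kappa}\ \prod_{i\notin I}|c_i|.$$

We use the greedy selection familiar from work on sunflowers [1]. Among the pieces that remain, choose $\kappa$ to maximize $\mu(\kappa)\Lambda^{|I|}$. If $I\ne[j]$, remove all pieces extending $\kappa$, call them a *group*, and repeat. Stop when $I=[j]$ or no pieces remain. Within a group,

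$$\mu(\kappa')\le\mu(\kappa)/\Lambda\qquad\text{for every proper extension }\kappa'\text{ of its core.} \tag{3.5}$$

A core with $I=[j]$ has mass at most one, so the leftover pieces satisfy $\mu(\emptyset)\le\Lambda^j$. Call $u$ *exceptional* if some leftover piece with tuple $u$ has $\tau_{u_i}\in c_i$ whenever $c_i\ne*$. The positions of $Y''$ are still independent and uniform. Markov's inequality therefore shows that, with high probability, the number of exceptional tuples over all classes and types is

$$\tilde O(K\Lambda^j)=\tilde O(N^{j-3\rho j})=o(d^j).$$

Only exceptional tuples receive a contribution from leftover pieces, and the sum in (3.3) is at most $L+1$ on every placement. So the leftover pieces contribute $o(1)$ to (3.2).

*Step 5. Each group is close to its expectation.* Consider a group with type $\alpha$ and core $\kappa$ on $I$. For a piece $e$ put

$$\theta_e(\Gamma)=w\,d^{-j}\,\psi(\Gamma)\prod_{\beta\in(B\cap Z_0)-\alpha([j])}|J_\beta|.$$

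This depends only on the states on $Z_0$. Over the group it either is always zero or varies by a factor of at most $2^{t+1}$.

Let $\bar c_i$ be $c_i$ if this is a cell, and block $\varphi(i)$ otherwise. The factor $\Pi(\Gamma)=\prod_{i\in I}\mathbf 1[\tau_{u_i}\in\bar c_i]$ is common to the whole group. For $\Gamma$ of type $\alpha$, the group's share of the integrals (3.4) is $\Pi(\Gamma)X(\Gamma)$, where

$$X(\Gamma)=\sum_e\theta_e(\Gamma)\prod_{i\notin I}\mathbf 1[\tau_{u_i}\in\bar c_i].$$

We also consider configurations of type $\alpha^I$ in which all blocks $\alpha(i)\ne*$ are boundaries. For these put

$$X^*(\Gamma)=\sum_e\theta_e(\Gamma)\prod_{i\notin I}|c_i|\,\mathbf 1[\tau_{u_i}\in\text{block }\varphi(i)].$$

With respect to the positions of $Y''$, both sums have expectation

$$\bar X(\Gamma)=\sum_e\theta_e(\Gamma)\prod_{i\notin I}\frac{|c_i|}{L}\ \ge\ L^{-j}\mu(\kappa)\min_e\theta_e(\Gamma).$$

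We check the hypothesis of Lemma 3.2 with $V_e=\{u_i:i\notin I\}$. Fix a nonempty set of sites, their positions, and one of the at most $j^j$ ways in which they can occupy coordinates outside $I$.

For $X$, the positions determine the cells in these coordinates. So the conditional sum is at most $\mu(\kappa')\max_e\theta_e$ for one proper extension $\kappa'$. For $X^*$, it is at most a combination of such quantities whose coefficients are products of cell lengths. These coefficients sum to at most one, since each block has length one. By (3.5) the hypothesis holds in both cases with $\zeta=O(1/\Lambda)$.

There are polynomially many groups and boundedly many configurations. Take $q$ in Lemma 3.2 to be a large constant. Then with high probability, for all groups and all relevant configurations,

$$X(\Gamma)=(1+o(1))\bar X(\Gamma),\qquad X^*(\Gamma)=(1+o(1))\bar X(\Gamma). \tag{3.6}$$

*Step 6. From groups to tests.* Fix a column $\omega$ with all the properties obtained so far. Omit any group that has an $i\in I$ for which either $c_i$ is a cell not containing $\tau_{u_i}$, or $c_i=*$ and $\tau_{u_i}$ lies in a block of $Z_0$. Such a group contributes nothing.

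For any other group, let $\alpha'(i)$ be the block of $\tau_{u_i}$ for $i\in I$, and let $\alpha'(i)=\alpha(i)$ otherwise. Put $Z=Z_0\cup\alpha'(I)$. Consider each assignment $\sigma$ of states to $Z$ that makes all $\alpha'(i)\ne*$ boundaries. Give the test $(Z,\sigma,\alpha',I)$ the weight $g_R(\omega)\bar X$, with $\bar X$ evaluated at the states $\sigma$. Add the weights arising from different groups. All these tests have width at most $t+j$.

A configuration passes a test of this group exactly when it has type $\alpha$ and $\Pi(\Gamma)=1$, and it then passes only one. By (3.2), (3.3), (3.6) and the bound on leftover pieces,

$$\sum_{T:\ \Gamma\text{ passes }T}\lambda_T=F(\Gamma)+o(1).$$

Likewise, $\Gamma$ passes one of the group's tests $T^*$ exactly when $X^*(\Gamma)$ is defined and $\Pi(\Gamma)=1$. The weight of that test is $(1+o(1))\,g_R\,\Pi(\Gamma)X^*(\Gamma)$.

Fix $\Gamma$, an atom and $\alpha$, and consider the terms that the pieces of this atom contribute to the products $\Pi X^*$ of their groups. A coordinate with $\alpha(i)\ne*$ behaves in one of two ways, and $\Gamma$ determines which.

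- If $\varphi(i)=\alpha(i)$, it contributes $\mathbf 1[\tau_{u_i}\in c_i]$. The sum over cells is $\mathbf 1[\tau_{u_i}\in J_{\varphi(i)}]$.
- If $\varphi(i)\notin Z_0$, it contributes $|c_i|\,\mathbf 1[\tau_{u_i}\in J_{\varphi(i)}]$. Summing over cells gives the factor $|J_{\alpha(i)}|$, which in (3.4) belongs to the boundary $\alpha(i)\notin\varphi([j])$.

These terms therefore sum to at most (3.4). Summing over atoms and types,

$$\sum_{T:\ \Gamma\text{ passes }T^*}\lambda_T\le(t+1)^jF(\Gamma)+o(1)\le a|B|.$$

For large $N$ both parts of (2.1) hold, contrary to the choice of $L$. ∎

Theorems 1.1 and 3.1 answer problem (R):

THEOREM 3.2. *For every fixed $k\ge1$, the least size of a $k$-relaxation at a perfect matching of $K_n$ is $n^{2k+1+o(1)}$. The same is true of the worst case over all $b$-matching problems without upper bounds on at most $n$ nodes.*

**4. Concluding remarks.** Theorem 3.2 measures how much a good starting solution helps a single linear program. Let $b$ be the all-ones vector, and consider a system that admits all matchings and implies (0.1). It is a $k$-relaxation at $x^1$ if and only if it gives the correct optimal value for every integer objective under which $x^1$ is within $k$ of the optimum.

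For the "if" part, use the objectives $x(W)$. For the converse, Cunningham and Marsh [4] showed that the system (0.1), (0.2) has an integer optimal dual solution for every integer objective. The gap between $x^1$ and the optimum is the sum of the dual multipliers times the slacks at $x^1$. Hence only constraints of slack at most $k$ can have a positive multiplier.

The lower bound applies also to $b$-matching with upper bounds, since bounds equal to one do not change the ordinary matching problem. In the other direction, subdivide every edge as in [14, §3]. Integer solutions become admissible vectors, and a matching constraint of slack $r$ becomes an odd cut-set of capacity $2r+1$. Theorem 1.1 therefore holds with $n+|E|$ in place of $n$. We do not know the exponent in terms of $n$ alone for this problem.

Three limits of Theorem 3.1 should be noted. It concerns one linear program that is independent of the objective, and does not bound the number of cutting-planes needed for a particular objective. It requires $k$ to be fixed and leaves a factor $n^{o(1)}$ undetermined. Finally, for $k=0$ it gives nothing beyond the trivial bound.
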